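# When Is the Interlacing Bound for Matrix Selection Sharp?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interlacing polynomial method selects $k$ columns of a real $n\times m$ matrix with orthonormal rows so that the squared minimum singular value is at least $(\sqrt n-\sqrt k)^2/m$. This bound, like the expected polynomial behind it, is symmetric in $n$ and $k$. We ask whether the true worst case shares the symmetry. We measure a bound by its loss against $\max\{n,k\}/m$, taken in the worst case over all $m$. For $\min\{n,k\}\to\infty$, we prove that the interlacing loss is asymptotically exact if and only if $k=o(n^2)$. In particular, it is exact for $k\le n$, however slowly $k$ grows. Beyond the threshold the symmetry breaks: for large $n$ and all $k\ge n^2$, the true loss has order $n^{3/2}/m$ rather than $\sqrt{nk}/m$. For $k=3$ and $n\to\infty$, we show that the true loss is asymptotic to $\sqrt{2n}/m$, whereas interlacing gives $\sqrt{3n}/m$.

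## 1. Introduction

### 1.1. Problem setup

Let $A=(\mathbf a_1,\dots,\mathbf a_m)\in\mathbb R^{n\times m}$. For $S\subset[m]$ with $\#S=k$, write $A_S$ for the matrix with columns $\mathbf a_j$, $j\in S$, and $\sigma_{\min}(A_S)$ for its $\min\{n,k\}$-th largest singular value. Define
$$
\tau(n,k):=\inf\Big\{m\cdot\max_{\#S=k}\sigma_{\min}(A_S)^2:\ m\ge\max\{n,k\},\ A\in\mathbb R^{n\times m},\ AA^\top=I_n\Big\}.
$$
Replacing $A$ by $(AA^\top)^{-1/2}A$ shows that $\tau(n,k)$ is the largest constant with the following property: for every $m\ge\max\{n,k\}$, every $A$ of rank $n$ has $k$ columns with
$$
\sigma_{\min}(A_S)^2\ge \frac{\tau(n,k)}{m}\,\sigma_{\min}(A)^2 .
$$

It is known that $\tau(n,k)\ge(\sqrt n-\sqrt k)^2$; see [SS, MSS] for $k\le n$ and [XX, KO] for $k\ge n$. Far from the square case, the information lies in the second-order term. We therefore introduce the *loss* and the *interlacing loss*,
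$$
\Delta(n,k):=\max\{n,k\}-\tau(n,k),\qquad \Delta_0(n,k):=2\sqrt{nk}-\min\{n,k\}.
$$
The known bound says that $\Delta\le\Delta_0$. Note that $\sqrt{nk}\le\Delta_0\le2\sqrt{nk}$.

Xu [Xu] treats the ranges $k\le n$ and $k\ge n$ together, and each of his bounds is unchanged when $n$ and $k$ are exchanged. For example, one formula covers both selecting three columns in dimension $x$ and selecting $x$ columns in dimension three. The reason is an identity between expected characteristic polynomials, which has no evident counterpart for matrices. This suggests the following question.

**Problem 1.** Is the symmetry between $n$ and $k$ a feature of matrix selection, or only of the interlacing method? For which $(n,k)$ is $\Delta_0(n,k)$ asymptotically the true loss?

### 1.2. Our contribution

Our main result answers Problem 1 when both parameters are large.

**Theorem 1.1.**

(i) *Along any sequence of pairs $(n,k)$ with $\min\{n,k\}\to\infty$,*
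$$
\frac{\Delta(n,k)}{\Delta_0(n,k)}\to1\quad\Longleftrightarrow\quad \frac{k}{n^2}\to0 .
$$

(ii) *There are absolute constants $c_0>0$ and $a_0$ such that, whenever $\min\{n,k\}\ge a_0$,*
$$
c_0\sqrt{n\min\{k,n^2\}}\ \le\ \Delta(n,k)\ \le\ 2\sqrt{n\min\{k,n^2\}} .
$$

Applying (i) to $(n,k)$ and to $(k,n)$ locates the point where the symmetry breaks.

**Corollary 1.1.** *If $n\le k$ and $n\to\infty$, then $\Delta(n,k)/\Delta(k,n)\to1$ if and only if $k=o(n^2)$.*

**Remark 1.1.** For $k\le n$ and $k\to\infty$, part (i) imposes no further relation between $k$ and $n$. Hence, as $\min\{n,k\}\to\infty$, no lower bound for $\tau$ that is symmetric in $n$ and $k$ can have loss asymptotically below $\Delta_0$. This includes the bound given by the exact root of the expected polynomial.

The improvement beyond the threshold comes from the next theorem, which is not asymptotic. Put $N:=n(n+1)/2$ and
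$$
\psi(\mu):=\begin{cases}\mu(1-\mu/N)&\text{if }0\le\mu\le N/2,\\ N/4&\text{if }\mu\ge N/2.\end{cases}
$$

**Theorem 1.2.** *Let $A\in\mathbb R^{n\times m}$ have rank $n$, and let $n\le k\le m$. If $\mu\ge0$ satisfies $\mu+n+2\sqrt{n\psi(\mu)}\le k$, then there is $S_0\subset[m]$ of size $k$ with*
$$
\sigma_{\min}(A_{S_0})^2\ge\frac{\mu}{m}\,\sigma_{\min}(A)^2 .
$$
*In particular, for all $k\ge n$,*
$$
\Delta(n,k)\le n+2\sqrt{n\psi(k)}\le n+n\sqrt{(n+1)/2}. \tag{1}
$$

The proof is constructive: it solves one linear program and then makes at most $N$ rank-one updates. Replacing $\psi(\mu)$ by the larger quantity $\mu$ recovers the bound $(\sqrt k-\sqrt n)^2$.

For bounded $k$ the interlacing method can also lose a constant factor. We find the optimal constant for three columns.

**Theorem 1.3.** *As $n\to\infty$, we have $\Delta(n,3)=(\sqrt2+o(1))\sqrt n$.*

**Remark 1.2.** We do not determine the optimal constant in front of $n^{3/2}$, nor the constants for fixed $k\ge4$. Also, $\tau$ is a worst case over $m$, and our examples use particular values of $m$.

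### 1.3. Related work

**The case where $k\ge n$.** For $2\le n\ll k\le m/2$, the guarantees of Xie and Xu [XX] and of Kozyrev and Osinsky [KO] have loss of order $\sqrt{nk}$. Kozyrev and Osinsky ask how close such guarantees are to the optimum. The best example they record gives $\Delta(n,k)\ge n-1$. Theorem 1.1 closes this gap up to a constant factor for large $n$, and asymptotically when $k=o(n^2)$.

In experimental design, reducing a fractional solution to $O(n^2)$ support points is classical [Pu], and it gives a loss of $O(n^2)$. One-sided spectral rounding was developed by Allen-Zhu, Li, Singh and Wang [ALSW] and by Lau and Zhou [LZ]. Combining the reduction with [LZ, Theorem 1.8] would give the order $n^{3/2}$ in (1), with a larger constant. To locate the threshold in Theorem 1.1(i) we need the sharp constant and the factor $1-\mu/N$. We obtain them by a barrier argument in the tradition of [BSS].

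**The case where $k\le n$.** As explained in [MSS, Section 1], Srivastava used Gaussian matrices to show that the restricted invertibility bound is asymptotically sharp when $k$ is proportional to $n$. That statement has an error $o(n)$, so it says nothing about the loss when $k=o(n)$. Lemma 4.1 adapts his argument, using concentration as in [GZ], and extends it to $n\le k=o(n^2)$.

The union bound behind this argument fails when $k$ is small compared with $\log n$. We therefore build new frames from Steiner systems and hypergraphs with few short cycles. The ingredients are the frames of [FMT, XZG] and the Alon–Boppana argument of [Ho, Ji]. An Alon–Boppana bound was used for a related integrality gap in [NST].

**The case where $k=3$ or $n=3$.** As $m\to\infty$, the bound of [Xu, Theorem 1.2] gives the same estimate $\sqrt{3x}+O(1)$ for $\Delta(x,3)$ and $\Delta(3,x)$. By Theorems 1.3 and 1.2, the first quantity is asymptotic to $\sqrt{2x}$ and the second is bounded.

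**The case where $k=n$.** The conjecture of Goreinov, Tyrtyshnikov and Zamarashkin [GTZ] asserts that $\tau(n,n)\ge1$. The case $n=2$ was proved in [SP]. Our results do not address this conjecture: for $k\sim n$, Theorem 1.1 says only that $\tau=o(n)$.

## 2. Isotropic ensembles

It is convenient to describe our examples for $k\le n$ as random vectors.

**Definition 2.1.** An *ensemble* in $\mathbb R^n$ is a random vector $X$ that takes finitely many values with rational probabilities and satisfies $\mathbb EXX^\top=I_n$ and $\|X\|^2=n$. Its *separation* is the minimum of $|\langle x,x'\rangle|$ over all values $x,x'$.

List the values of $X$ with multiplicities proportional to their probabilities, and divide by $\sqrt m$, where $m$ is the length of the list. The resulting matrix has orthonormal rows. Hence, for $k\le n$,
$$
\tau(n,k)\le\max_{x_1,\dots,x_k}\lambda_{\min}\big((\langle x_i,x_j\rangle)_{i,j\le k}\big), \tag{2}
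$$
where the $x_i$ are values of $X$, with repetitions allowed. If $|\langle x_i,x_j\rangle|\ge t$ for some $i\ne j$, then this eigenvalue is at most $n-t$.

The tensor product of independent ensembles is an ensemble. The *direct sum* of ensembles $X_i$ in $\mathbb R^{n_i}$ is also an ensemble, in dimension $n=\sum n_i$. It equals $\sqrt{n/n_i}\,X_i$, placed in the $i$-th summand, with probability $n_i/n$.

We use two constructions. Put $L_s(j):=(1+(s-1)j)(1+sj)$.

**Lemma 2.2.** *Let $s\ge2$ be even. For $j=0$ and for all sufficiently large $j$, there is an ensemble in dimension $L=L_s(j)$ with separation at least $\sqrt{(1-1/s)L}$. If $s=2$, this holds for all $j\ge0$.*

*Proof.* Let $v=s+s(s-1)j$. For large $j$, Wilson's theorem [Wi] gives a family of $s$-subsets (blocks) of $[v]$ in which every pair of points lies in exactly one block. For $j=0$ or $s=2$ such a family exists trivially. Each point lies in $R=1+sj$ blocks, and there are $vR/s=L$ blocks.

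Index the coordinates by the blocks. Choose a uniform point, put independent uniform signs on the $R$ blocks through it, and multiply by $\sqrt{L/R}$. This is an ensemble. The supports of two values share either $1$ or $R$ coordinates, and $R$ is odd. So every inner product is an odd multiple of $L/R$. Finally, $(L/R)^2\ge(1-1/s)L$. ∎

**Lemma 2.3.** *If $d=2^{h-1}(2^h-1)$ with $h\ge1$, there is an ensemble $\Xi$ with values in $\{\pm1\}^d$ and separation at least $\sqrt{d/2}$.*

*Proof.* The set $T=\{(z,z')\in\mathbb F_2^h\times\mathbb F_2^h: z\cdot z'=1\}$ has $d$ elements. Let $\Xi=(\chi(t))_{t\in T}$, where $\chi$ is a uniform character of $\mathbb F_2^{2h}$. Orthogonality of characters gives $\mathbb E\,\Xi\Xi^\top=I_d$. For nontrivial $\chi$,
$$
\sum_{t\in T}\chi(t)=-\tfrac12\sum_{z,z'}(-1)^{z\cdot z'}\chi(z,z')=\pm2^{h-1}.
$$
Thus the separation is at least $2^{h-1}\ge\sqrt{d/2}$. ∎

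## 3. Proof of Theorem 1.2

We first state the rounding lemma that we need.

**Lemma 3.1.** *Let $v_1,\dots,v_m\in\mathbb R^n$, $x\in[0,1]^m$ and $V=\sum_i x_i(1-x_i)$. There is $S\subset[m]$ such that*
$$
\sum_{i\in S}v_iv_i^\top\succeq\sum_ix_iv_iv_i^\top,\qquad \#S\le\sum_ix_i+n+2\sqrt{nV}.
$$

*Proof of Theorem 1.2.* We may assume that $AA^\top=I_n$. The polytope
$$
\Big\{x\in[0,1]^m:\ \sum_ix_i\mathbf a_i\mathbf a_i^\top=\tfrac{\mu}{m}I_n\Big\}
$$
contains the constant vector $\mu/m$. Let $x$ be a vertex that minimizes $\sum x_i$, so that $\sum x_i\le\mu$. There are $N$ equality constraints, so at most $N$ coordinates of $x$ lie in $(0,1)$. If these coordinates have sum $f$, then $f\le\mu$, and Cauchy–Schwarz gives
$$
V\le f-f^2/N\le\psi(\mu).
$$
Lemma 3.1 yields a set $S$ with $\#S\le k$ and $A_SA_S^\top\succeq\frac\mu mI_n$. Enlarge it to a set $S_0$ of size $k$.

For (1), take $\mu=k-n-2\sqrt{n\psi(k)}$ and use that $\psi$ is nondecreasing. If this $\mu$ is negative, (1) follows from $\tau\ge0$. ∎

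*Proof of Lemma 3.1.* Coordinates equal to $0$ or $1$ are left as they are, so assume that every $x_i$ lies in $(0,1)$. We work in the span of the $v_i$, which has dimension at most $n$. For $y\in[0,1]^m$, set
$$
Y(y)=\sum_i(y_i-x_i)v_iv_i^\top,\qquad Z(y)=\sum_iy_i(1-y_i)v_iv_i^\top .
$$
When $Y(y)\succ0$, define
$$
\Phi(y)=\sum_iy_i+\operatorname{tr}\big(Y(y)^{-1}Z(y)\big).
$$

Start from $y_i=(1+u)x_i/(1+ux_i)$, where $u=\sqrt{n/V}$. Then
$$
0<y_i-x_i=\frac{ux_i(1-x_i)}{1+ux_i}\le ux_i(1-x_i),\qquad y_i(1-y_i)\le\frac{1+u}{u}(y_i-x_i).
$$
Hence $Y\succ0$ and
$$
\Phi\le\sum_ix_i+uV+n(1+1/u)=\sum_ix_i+n+2\sqrt{nV}.
$$

We claim that any coordinate $y_i=p\in(0,1)$ can be moved to $0$ or $1$ while keeping $Y\succ0$ and not increasing $\Phi$. Write $v=v_i$ and
$$
\alpha=v^\top Y^{-1}v,\qquad \beta=v^\top Y^{-1}\big(Z-p(1-p)vv^\top\big)Y^{-1}v\ge0,\qquad \gamma=(1-p\alpha)(1+(1-p)\alpha).
$$
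Adding $t\in\{1-p,-p\}$ to $y_i$ keeps $Y$ positive definite exactly when $1+t\alpha>0$. By the Sherman–Morrison formula, $\Phi$ then changes by
$$
t-p(1-p)\alpha-\frac{t\beta}{1+t\alpha}=\frac{t(\gamma-\beta)}{1+t\alpha}.
$$
If $\beta\ge\gamma$, take $t=1-p$. Otherwise $\gamma>0$, so $1-p\alpha>0$, and we take $t=-p$. This proves the claim.

After all coordinates have been moved, $y$ is the indicator of a set $S$. At that point $Z=0$, $\Phi=\#S$ and $Y\succ0$, as required. ∎

## 4. Proof of Theorem 1.1

The lower bounds for $\Delta$ rest on three lemmas, which we prove after deducing the theorem.

**Lemma 4.1.** *For $\varepsilon>0$ and $K\ge1$ there are $c>0$ and $a_1$ such that $\Delta(n,k)\ge\Delta_0(n,k)-\varepsilon\sqrt{nk}$ whenever $\min\{n,k\}\ge a_1$ and $n/K\le k\le cn^2$.*

**Lemma 4.2.** *For $\varepsilon>0$ there are $K\ge1$ and $k_0$ such that $\Delta(n,k)\ge(2-\varepsilon)\sqrt{nk}$ whenever $k\ge k_0$ and $n\ge Kk$.*

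**Lemma 4.3.** *If $n\le k_1<k$, then $\Delta(n+1,k)\ge\Delta(n,k_1)$.*

*Proof of Theorem 1.1.* Given $\varepsilon>0$, take $K$ from Lemma 4.2 and then $c=c(\varepsilon)$ from Lemma 4.1. Since $\sqrt{nk}\le\Delta_0\le2\sqrt{nk}$, the two lemmas give
$$
(1-\varepsilon)\Delta_0\le\Delta\le\Delta_0\qquad\text{if }k\le c(\varepsilon)n^2\text{ and }\min\{n,k\}\text{ is large}. \tag{3}
$$
This proves that $k/n^2\to0$ implies $\Delta/\Delta_0\to1$.

Conversely, suppose that $k\ge\delta n^2$ along a subsequence, where $0<\delta\le1/2$. Then $\psi(k)\le(1-\delta)k$ and $n=o(\sqrt{nk})$. By (1), $\limsup\Delta/\Delta_0\le\sqrt{1-\delta}<1$ along that subsequence. This proves (i).

The upper bound in (ii) follows from $\Delta\le\Delta_0$ and (1). For the lower bound, put $c=c(1/2)$. If $k\le c(n-1)^2$, use (3). Otherwise let $k_1=\lfloor c(n-1)^2\rfloor$. For large $n$, Lemma 4.3 and (3) give
$$
\Delta(n,k)\ge\Delta(n-1,k_1)\ge\tfrac12\sqrt{(n-1)k_1},
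$$
which is at least a constant times $n^{3/2}$. ∎

*Proof of Lemma 4.1.* Write $a=\min\{n,k\}$ and $b=\max\{n,k\}$, and fix $\eta\in(0,1/4]$ with $21\eta\le\varepsilon$. Let $\Gamma$ be an $a\times b$ standard Gaussian matrix, with singular values $\sigma_1,\dots,\sigma_a$.

Suppose that $a\to\infty$ and $a/b\to y\in[0,1]$. Then the empirical distribution of $(\sigma_i-\sqrt b)/\sqrt a$ converges in probability to a law whose support has left endpoint $-1$. This is the Marchenko–Pastur theorem [MP] for $y>0$, and the semicircle law of Bai and Yin [BY] for $y=0$. By compactness of $[0,1]$, there is $\rho=\rho(\eta)>0$ with the following property. For large $a$ and all $b\ge a$, with probability at least $1/2$, at least $\rho a$ of the $\sigma_i$ are at most $\sqrt b-\sqrt a+\eta\sqrt a$.

The function
$$
F(\Gamma)=\Big(\sum_i\big(\sqrt b-\sqrt a+2\eta\sqrt a-\sigma_i\big)_+^2\Big)^{1/2}
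$$
therefore has a median of at least $\eta\sqrt\rho\,a$. By Mirsky's inequality it is $1$-Lipschitz in the Frobenius norm. Gaussian concentration gives, with $\kappa=\eta^2\rho/2$,
$$
\mathbb P\big(\sigma_{\min}(\Gamma)\ge\sqrt b-\sqrt a+2\eta\sqrt a\big)=\mathbb P(F=0)\le e^{-\kappa a^2}. \tag{4}
$$

Fix an integer $C\ge K/\eta^2$, and put $m=Cb$ and $c=\kappa/(2C)$. The hypotheses give $n\le Ka$, so $n/m\le\eta^2a/b$. They also give $b\le ca^2$ once $a\ge K/c$.

Let $G$ be an $n\times m$ standard Gaussian matrix. It has at most $2^m\le e^{\kappa a^2/2}$ column subsets. Moreover, $\sigma_{\min}(G)\ge\sqrt m-2\sqrt n$ with probability at least $1-e^{-n/2}$ [DS]. By (4), for large $a$ there is a realization that satisfies this inequality and has
$$
\sigma_{\min}(G_S)\le\sqrt b-\sqrt a+2\eta\sqrt a\qquad\text{for all }S\text{ of size }k.
$$
The matrix $A=(GG^\top)^{-1/2}G$ has orthonormal rows, and
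$$
\sqrt m\,\sigma_{\min}(A_S)\le\frac{\sqrt b-\sqrt a+2\eta\sqrt a}{1-2\eta\sqrt{a/b}}\le\sqrt b-\sqrt a+6\eta\sqrt a .
$$
Squaring gives $\tau(n,k)\le(\sqrt b-\sqrt a)^2+21\eta\sqrt{ab}$. ∎

For Lemma 4.2 we need two combinatorial facts. Given $d$ partitions of a set of points, their *incidence graph* joins each point to the $d$ blocks that contain it. Blocks of different partitions are regarded as distinct.

**Lemma 4.4.** *Fix $s\ge10$, $\delta>0$ and $d\ge32s^4/\delta^4$. For all large $M$, there are $d$ partitions of $[sM]$ into blocks of size $s$, and a set $E$ of at most $\sqrt M$ points, such that:*

(a) *every cycle of length at most $4s+2$ in the incidence graph meets $E$;*

(b) *every set $U$ of points with $\delta M\le\#U\le M/s$ meets at least $(1-4/s)\,d\,(\#U)^2/(2M)$ blocks in exactly two points.*

*Proof.* Generate the partitions from $d$ independent uniform permutations.

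A cycle of length $2l$ is specified by $l$ points and $l$ indices of partitions. Consecutive pairs of points that are assigned to the same partition must be disjoint, so each specification occurs with probability $O(M^{-l})$. The expected number of cycles in (a) is therefore $O(1)$. With probability tending to one there are at most $\sqrt M$ of them, and we put one point of each into $E$.

For (b), fix $U$ and let $u=\#U$. For large $M$, the expected number of blocks that meet $U$ in exactly two points is at least
$$
d\binom u2\frac{s-1}{sM-1}\Big(1-\frac{(s-2)(u-2)}{sM-2}\Big)\ge\Big(1-\frac3s\Big)\frac{du^2}{2M}.
$$
A transposition in one permutation changes this number by at most $2$. By Azuma's inequality, a downward deviation of $t=du^2/(2sM)$ has probability at most
$$
\exp\big(-t^2/(8dsM)\big)\le\exp\big(-d\delta^4M/(32s^3)\big)\le e^{-sM}.
$$
A union bound over the at most $2^{sM}$ sets $U$ completes the proof. ∎

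The next lemma is a form of the bounds in [Ho, Ji]. We include its short proof.

**Lemma 4.5.** *Let $H$ be a graph with average degree at least $D\ge2$ and no cycle of length at most $2s+1$. Then there is a nonzero function $f\ge0$, supported in a ball of radius $s$, such that*
$$
\sum_{w\sim w'}f(w)f(w')\ge2(1-1/s)\sqrt{D-1}\,\|f\|^2,
$$
*where the sum is over ordered pairs of adjacent vertices.*

*Proof.* Deleting a vertex of degree at most one does not lower the average degree, so assume that all degrees are at least two. Run the non-backtracking random walk from a uniform directed edge. Each of its steps is again a uniform directed edge.

For a vertex $o$ and a vertex $w$ at distance $j\in[1,s]$ from $o$, let $f_o(w)^2$ be the probability that the walk begins with the unique path of length $j$ from $o$ to $w$. Set $f_o=0$ elsewhere. Then $\sum_o\|f_o\|^2=s$, and
$$
\sum_o\sum_{w\sim w'}f_o(w)f_o(w')=2(s-1)\frac{\sum_w\deg w\,\sqrt{\deg w-1}}{\sum_w\deg w}\ge2(s-1)\sqrt{D-1}.
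$$
The last step uses the convexity of $x\sqrt{x-1}$ on $[2,\infty)$. Some $f_o$ therefore has the required property. ∎

*Proof of Lemma 4.2.* **Parameters.** Fix an even $s\ge\max\{10,16/\varepsilon\}$. The dimensions provided by Lemma 2.2 for this $s$ include $1$, and the ratios of consecutive ones are bounded by some $B=B(s)$. Put $\delta=1/(2Bs)$. Choose $d\ge32s^4/\delta^4$ of the form in Lemma 2.3, and let $K=ds$.

Given $n\ge Kk$, let $L$ be the largest of these dimensions with $dLsk\le n$. Put
$$
M=\lfloor n/(dL)\rfloor,\qquad n_1=dML .
$$
Then $sk\le M\le Bsk$ and $0\le n-n_1<dL\le n/(sk)$. We take $k$ large enough for Lemma 4.4 to apply.

**The ensemble.** Index the coordinates of $\mathbb R^{dM}$ by the blocks of the partitions in Lemma 4.4. Choose a uniform point $w\in[sM]$, and independently take $\Xi$ from Lemma 2.3. For each $i\le d$, put $\sqrt M\,\Xi_i$ on the block of the $i$-th partition that contains $w$, and put zeros elsewhere. This defines an ensemble $Y$. Let $W$ be an independent ensemble in $\mathbb R^L$ from Lemma 2.2.

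By Cauchy's polygonal number theorem [Na], $n-n_1$ is a sum of at most six hexagonal numbers $L_2(j)=(j+1)(2j+1)$. Let $X$ be the direct sum of $Y\otimes W$ and the corresponding ensembles from Lemma 2.2 with $s=2$. We call the latter the *small summands*. Then $X$ is an ensemble in $\mathbb R^n$.

Each value of $X$ in the main summand comes from a point $w$. Put
$$
\omega=\frac n{n_1}M\sqrt{(1-1/s)L},\qquad\text{so that}\qquad \omega^2\ge(1-1/s)\frac{Mn}{d}.
$$
The absolute inner product of two values of $X$ is:

- at least $n/\sqrt{2(n-n_1)}\ge2\sqrt{nk}$, if they lie in the same small summand;
- at least $\omega\sqrt{d/2}\ge2\sqrt{nk}$, if they come from the same point;
- at least $\omega$, if their points share exactly one block;
- zero, if their points share no block.

**An arbitrary selection.** Take $k$ values of $X$. By (2), it suffices to show that their Gram matrix has an eigenvalue at most $n-(2-\varepsilon)\sqrt{nk}$. This is immediate if either of the first two cases occurs. Otherwise, at least $k-6$ of the values lie in the main summand, and they come from distinct points. Let $U$ be the set of these points. For $k\ge12$ we have $\delta M\le\#U\le M/s$.

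Define a graph $H$ on $U\setminus E$ by joining two points when some block meets $U$ in exactly these two points. By (a), this block is unique and $H$ has no cycle of length at most $2s+1$. By (b), $H$ has at least
$$
(1-4/s)\frac{d(\#U)^2}{2M}-d\sqrt M
$$
edges. For large $k$, its average degree is therefore at least $D:=(1-5/s)dk/M$. Since $dk/M\ge s$, we have $D\ge2$ and $D-1\ge(1-6/s)dk/M$.

Let $T$ be the ball given by Lemma 4.5. It induces a tree in $H$. Suppose that two points of $T$ lie in a common block, other than the block of an edge joining them. The path between them in $T$ has length at most $2s$, and each of its blocks meets $U$ in only two points. The common block thus differs from all blocks of the path. Together they form a cycle of length at most $4s+2$ that avoids $E$, contradicting (a).

Consequently, the Gram matrix restricted to $T$ equals $nI+Q$, where $Q$ vanishes off the edges of the tree and has entries of modulus at least $\omega$ on them. On a tree we can change the signs of the vectors so that all these entries become negative. Testing against the function $f$ of Lemma 4.5 now gives
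$$
\lambda_{\min}\le n-2(1-1/s)\,\omega\sqrt{D-1}\le n-2(1-8/s)\sqrt{nk}\le n-(2-\varepsilon)\sqrt{nk}. \qquad ∎
$$

*Proof of Lemma 4.3.* Let $A\in\mathbb R^{n\times m_1}$ have orthonormal rows, with $m_1\ge k_1$. Put
$$
\lambda=\max_{\#S=k_1}\sigma_{\min}(A_S)^2\in(0,1],\qquad j=k-k_1-1,\qquad m_2=\lfloor j/\lambda\rfloor+1 .
$$
Let $A'$ be the block diagonal matrix formed by $A$ and the row $m_2^{-1/2}(1,\dots,1)\in\mathbb R^{1\times m_2}$. It has $n+1$ orthonormal rows and at least $k$ columns.

Any set $S$ of $k$ columns contains either at most $k_1$ columns from the first block or at most $j$ columns from the second. In both cases $\sigma_{\min}(A'_S)^2\le\lambda$. Hence
$$
\tau(n+1,k)\le(m_1+m_2)\lambda\le m_1\lambda+k-k_1 .
$$
Taking the infimum over $A$ proves the lemma. ∎

## 5. Proof of Theorem 1.3

Let $C(z_1,z_2,z_3)$ denote the symmetric $3\times3$ matrix with unit diagonal and off-diagonal entries $z_1,z_2,z_3$. The upper bound for $\Delta(n,3)$ comes from a statement of Turán type.

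**Lemma 5.1.** *For every $\eta>0$ there is $\gamma>0$ with the following property. Let $(\Omega,\nu)$ be a finite probability space, and let $(r_{ij})_{i,j\in\Omega}$ be real and symmetric. Suppose that*
$$
\sum_{i,j}\nu_i\nu_jr_{ij}^2<\frac12-\eta,\qquad \Big|\sum_{i\in U,\,j\in V}\nu_i\nu_jr_{ij}\Big|<\gamma\quad\text{for all }U,V\subset\Omega .
$$
*Then $C(r_{ij},r_{il},r_{jl})\succeq0$ for some $i,j,l\in\Omega$, not necessarily distinct.*

*Proof of Theorem 1.3.* **Upper bound.** Fix $\kappa>\sqrt2$, let $n$ be large, and let $AA^\top=I_n$. Put
$$
x_i=\sqrt m\,\mathbf a_i,\qquad \lambda=n-\kappa\sqrt n>0,\qquad e_i=\|x_i\|^2-\lambda,\qquad \Omega=\{i:e_i>0\}.
$$
Then $e:=\sum_{i\in\Omega}e_i\ge\kappa m\sqrt n$. For $i,j\in\Omega$, define $\nu_i=e_i/e$ and $r_{ij}=\langle x_i,x_j\rangle/\sqrt{e_ie_j}$. Since $\sum_ix_ix_i^\top=mI_n$, we have
$$
\sum_{i,j}\nu_i\nu_jr_{ij}^2\le\frac{m^2n}{e^2}\le\frac1{\kappa^2}<\frac12
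$$
and
$$
\Big|\sum_{i\in U,\,j\in V}\nu_i\nu_jr_{ij}\Big|=\frac1{e^2}\Big|\Big\langle\sum_{i\in U}\sqrt{e_i}\,x_i,\sum_{j\in V}\sqrt{e_j}\,x_j\Big\rangle\Big|\le\frac me\le\frac1{\kappa\sqrt n}.
$$
For large $n$, Lemma 5.1 gives $i,j,l$ with $C(r_{ij},r_{il},r_{jl})\succeq0$. These indices are distinct, because every diagonal entry of $r$ exceeds $1$. The Gram matrix of $x_i,x_j,x_l$ minus $\lambda I_3$ is congruent to $C(r_{ij},r_{il},r_{jl})$. Hence $\tau(n,3)\ge n-\kappa\sqrt n$.

**Lower bound.** Fix an even $s$. We have
$$
L_s(i+j)+L_s(i-j)=2L_s(i)+2s(s-1)j^2 .
$$
Choose $i$ maximal with $2L_s(i)\le n$. Then choose $j\ge0$ minimal such that this sum, which we call $n'$, is at least $n$. Then $j=O(n^{1/4})$ and $n'=n+O(n^{1/4})$, and both summands are $(1/2+o(1))n$.

Take the direct sum of the two ensembles from Lemma 2.2. Among any three values, two lie in the same summand. By (2),
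$$
\tau(n',3)\le n'-(1-o(1))\sqrt{2(1-1/s)n}.
$$
Deleting rows shows that $\tau(n,3)\le\tau(n',3)$. Letting $n\to\infty$ and then $s\to\infty$ completes the proof. ∎

The proof of Lemma 5.1 uses two elementary lemmas.

**Lemma 5.2.** *Let $Z_1,Z_2,Z_3$ be real random variables with finitely many values, mean zero and variances $v_1,v_2,v_3$. If $v_i+v_j\le1$ for all $i\ne j$, then $C(z_1,z_2,z_3)\succeq0$ for some choice of values $z_i$ of $Z_i$.*

*Proof.* Let $z_i$ be a value of $Z_i$ of least modulus, and write $|z_i|=\sin\phi_i$. Order the indices so that $0\le\phi_1\le\phi_2\le\phi_3\le\pi/2$. Since $z_i^2\le v_i$, we have $\phi_2+\phi_3\le\pi/2$.

If $z_i\ne0$, let $z_i'$ be the value of opposite sign with least modulus. No value lies strictly between $z_i$ and $z_i'$. Hence $\mathbb E(Z_i-z_i)(Z_i-z_i')\ge0$, that is, $|z_iz_i'|\le v_i$.

For $j\neq l$, a Schur complement shows that $C(x,z_j,z_l)\succeq0$ if and only if
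$$
-\cos(\phi_j+\phi_l)\le x\operatorname{sgn}(z_jz_l)\le\cos(\phi_j-\phi_l), \tag{5}
$$
where $\operatorname{sgn}0=1$. Taking $x=z_1$, we see that $(z_1,z_2,z_3)$ works if $z_1z_2z_3\ge0$. It also works if $\phi_1+\phi_2+\phi_3\le\pi/2$.

Suppose now that $z_1z_2z_3<0$ and $\phi_1+\phi_2+\phi_3>\pi/2$, and that neither $(z_1,z_2',z_3)$ nor $(z_1,z_2,z_3')$ works. Both triples have positive product. So (5) gives $|z_2'|>\cos(\phi_3-\phi_1)$ and $|z_3'|>\cos(\phi_2-\phi_1)$. Therefore
$$
\begin{aligned}
v_2+v_3&>\sin\phi_2\cos(\phi_3-\phi_1)+\sin\phi_3\cos(\phi_2-\phi_1)\\
&=\cos\phi_1\sin(\phi_2+\phi_3)+2\sin\phi_1\sin\phi_2\sin\phi_3\\
&\ge\cos^2\phi_1+\sin^2\phi_1=1 .
\end{aligned}
$$
Here we used $\pi/2-\phi_1<\phi_2+\phi_3\le\pi/2$ and $\phi_3>\pi/6$. This contradicts the hypothesis. ∎

**Lemma 5.3.** *Let $(v_{ab})$ be a symmetric matrix with entries in $[0,1]$, unit diagonal and average entry less than $1/2$. Then there are distinct $a,b,c$ such that $v_{ab},v_{ac},v_{bc}$ are less than $1$ and any two of them have sum at most $1$.*

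*Proof.* Counting ordered pairs, we have
$$
0>\sum_{a,b}\big(v_{ab}-\tfrac12\big)=\int_0^{1/2}\big(\#\{v_{ab}>1-t\}-\#\{v_{ab}<t\}\big)\,dt .
$$
Fix $t\in(0,1/2)$ for which the integrand is negative. Consider the graph whose edges are the pairs with $v_{ab}<t$. The number of ordered pairs $(b,c)$ with a common neighbor, allowing $b=c$, is at least
$$
\sum_{b:\,\deg b>0}\max_{a\sim b}\deg a\ \ge\ \sum_{a\sim b}\frac{\deg a}{\deg b}\ \ge\ \#\{v_{ab}<t\}.
$$
The last step applies $x+1/x\ge2$ to each edge. Thus some such pair has $v_{bc}\le1-t$, and in particular $b\ne c$. Take $a$ to be a common neighbor. ∎

*Proof of Lemma 5.1.* Approximate $\nu$ by rational weights and replace each point by copies of itself. The second hypothesis survives this, because a bilinear form on a product of cubes attains its extrema at vertices. So we may assume that $\nu$ is uniform and that $\#\Omega$ is as large and as divisible as we wish.

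Let $\theta\in(0,1/16)$ be small in terms of $\eta$. Color a pair $\{i,j\}$ by $\lfloor r_{ij}/\theta\rfloor$ if $|r_{ij}|\le1/\theta$, and by an extra color otherwise. Let $J=J(\theta)$ bound the number of colors, and put $\epsilon=\theta^2/(2J)$.

The multicolor regularity lemma [KS] partitions $\Omega$ into equal parts $V_1,\dots,V_q$, with $1/\epsilon\le q\le Q(\theta)$, such that all but $\epsilon q^2$ pairs of parts are $\epsilon$-regular in every color. Set $\gamma=\theta/Q(\theta)^2$. Then the mean of $r$ on each $V_a\times V_b$ has modulus at most $\theta$.

Let $w_{ab}$ be the mean of $r^2$ on $V_a\times V_b$. Call $(a,b)$ *usable* if $a\ne b$, the pair is regular in every color, and $w_{ab}\le1$. In a usable pair, call a color *popular* if it is not the extra color and has density at least $2\epsilon$. The remaining colors have total density at most $2\epsilon J+\theta^2=2\theta^2$.

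Let $X_{ab}$ be the value of $r$ at a uniform element of $V_a\times V_b$ that has a popular color. By Cauchy–Schwarz,
$$
|\mathbb EX_{ab}|\le\frac{\theta+\sqrt2\,\theta}{1-2\theta^2}\le3\theta,\qquad \mathbb EX_{ab}^2\le\frac{w_{ab}}{1-2\theta^2}.
$$
Put $Z_{ab}=(X_{ab}-\mathbb EX_{ab})/(1-8\theta)$. Define $v_{ab}=\min\{1,\operatorname{Var}Z_{ab}\}$ for usable pairs, and $v_{ab}=1$ for all other pairs.

Apart from diagonal and irregular pairs, which form a fraction $O(\epsilon)$, we have $v_{ab}\le w_{ab}+O(\theta)$. The average of $v$ is thus at most $1/2-\eta+O(\theta)$, which is less than $1/2$ for small $\theta$. By Lemmas 5.3 and 5.2, there are three pairwise usable parts $a,b,c$ and values $z_1,z_2,z_3$ of $Z_{ab},Z_{ac},Z_{bc}$ with $C(z_1,z_2,z_3)\succeq0$.

These values come from popular colors. Three $\epsilon$-regular pairs of density at least $2\epsilon$ contain a triangle, so some $i\in V_a$, $j\in V_b$, $l\in V_c$ realize the same three colors. Each of $r_{ij},r_{il},r_{jl}$ is then within $4\theta$ of the corresponding number $(1-8\theta)z_h$. Hence $C(r_{ij},r_{il},r_{jl})$ is within $8\theta$, in operator norm, of
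$$
(1-8\theta)\,C(z_1,z_2,z_3)+8\theta I_3\ \succeq\ 8\theta I_3 .
$$
It is therefore positive semidefinite. ∎
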